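# Greed is Fine up to Logarithms: Sparse Zeros of Lipschitz Operators with Diagonal Deviation below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupé (2015) showed that the Orthogonal Matching Pursuit (OMP) finds a sparse zero of a Hilbert operator when the *restricted diagonal deviation property* holds on the support of that zero with constant $\alpha<1/2$. We determine the worst-case order of the number of iterations for every $\alpha<1$. We assume that the property also holds on enlarged supports and that the operator is $L$-Lipschitz for the Hilbert norm. For fixed $\alpha$ and $L\ge2$, the worst case over operators with a $k$-sparse zero, and over tie-breaking rules, is
$$\Theta\big(k\log^{2m}k\big),\qquad m=\left\lfloor\frac{\ln(1/(1-\alpha))}{\ln(2/\alpha)}\right\rfloor .$$
The cost is therefore linear exactly when $\alpha<2/3$, and it gains a factor $\log^2k$ at each of infinitely many thresholds. The upper bound extends to zeros with infinite support, sought up to a positive tolerance. For the noisy, weak and inexact algorithm, we obtain the critical stopping tolerance and, away from the thresholds, the exact exponent.

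## 1. Introduction

There are two kinds of guarantee for OMP. The first says that no wrong index is ever selected, as under the exact recovery condition of Tropp (2004). The second allows wrong indices and bounds their number. Zhang (2011) proved that $O(k)$ iterations recover a $k$-sparse minimizer of a function that is smooth and strongly convex on sparse vectors. For least squares, Foucart (2013) and Cohen et al. (2017) extended this result to weak selection. These proofs follow the decrease of an objective function.

Dupé (2015) applied OMP to an equation $\mathbf T(x)=0$, where the operator $\mathbf T$ need be neither linear nor a gradient. His restricted diagonal deviation property (RDDP) asks that the increments of $\mathbf T$ be diagonal up to a relative error $\alpha$ in the sup-norm. For $\alpha<1/2$ he obtained a guarantee of the first kind. No such guarantee holds for $\alpha>1/2$ (Section 5.1). We ask how far a guarantee of the second kind can go when there is no objective function to decrease.

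**Main results.** Suppose that $\mathbf T$ has a $k$-sparse zero. Suppose also that it fulfills the RDDP with constant $\alpha<1$ and is $L$-Lipschitz, either on the whole space or on all sufficiently large extensions of the true support. For fixed $\alpha$ and $L\geq2$, Theorem 5 gives the following worst-case orders.

| Range of $\alpha$ | Iterations |
|---|---|
| $0<\alpha<2/3$ | $k$ |
| $2/3\le\alpha<2\sqrt2-2$ | $k\log^2k$ |
| $2\sqrt2-2\le\alpha<0.906\ldots$ | $k\log^4k$ |
| $(\alpha/2)^{m+1}<1-\alpha\le(\alpha/2)^m$ | $k\log^{2m}k$ |

The lower bounds come from explicit operators. They involve no ties, except at the thresholds themselves. Affine operators come within a factor $\log^2k$ of the worst case for every $\alpha$, and they attain its order for $\alpha<2\sqrt2-2$.

Under noise of size $\rho$, with sub-problems solved to accuracy $\tau$, the critical value of the stopping tolerance $\varepsilon\ge\tau$ is $(\rho+\alpha\tau)/(1-\alpha)$. Above it the number of iterations is near-linear. Below it the algorithm may run forever.

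**Motivations.** The RDDP is a non-linear form of diagonal dominance by rows. It holds, for instance, whenever $\mathbf I-\mathbf T$ is an $\alpha$-contraction for the sup-norm, so its natural range is $\alpha<1$. Apart from what Zhang's theorem gives for gradients, we know of no earlier iteration bound under the RDDP with $\alpha\ge1/2$. Sup-norm isometry conditions have been used for hard thresholding in linear regression (Chen et al., 2026). The closest results without an objective function concern nested Galerkin approximations (Feischl, 2022; Gantumur, 2026; Feischl & Niederkofler, 2026). They need stability in the Hilbert norm, which our hypotheses do not provide (Section 5.3).

Two of our tools are classical. The upper bound uses the maximal inequality of Rademacher (1922) and Menshov (1923). The lower bound uses a Hilbert-type matrix, as do the proofs that this inequality is sharp (Menshov, 1923; Kwapień & Pełczyński, 1970). The work here is to find exactly how many times the logarithmic loss can occur.

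**Outline of the paper.** Section 2 recalls the algorithm. Section 3 proves the matching bounds. Section 4 treats perturbations and affine operators. Section 5 examines the hypotheses and the related results.

**Notations.** $\mathcal H$ is a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(\varphi_i)_{i\in\mathcal I}$. We write $x_i=\langle x,\varphi_i\rangle$, $\mathbf T_i(x)=\langle\mathbf T(x),\varphi_i\rangle$, $\|x\|_\infty=\sup_i|x_i|$ and $u^+=\max(u,0)$. For $\mathcal S\subseteq\mathcal I$, $\mathcal H_{\mathcal S}$ is the space of vectors supported in $\mathcal S$, and $x_{|\mathcal S}$ is the projection of $x$ on it. We set
$$\Lambda_m(u)=u\ln^{2m}(e+u),\qquad K_\varepsilon(x)=\sum_i\min\{1,x_i^2/\varepsilon^2\}\quad(\varepsilon>0),$$
and $K_0(x)=|\operatorname{supp}(x)|$. For $\varepsilon>0$, the effective sparsity $K_\varepsilon(x)$ is finite and at most $K_0(x)$.

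## 2. Non-linear orthogonal matching pursuit

Let $\mathbf T:\mathcal H\to\mathcal H$ have a zero $\hat x$ with support $\mathcal O$. We study the algorithm of Dupé (2015), without a cap on the number of iterations.

> **Algorithm 1.** Input: $\mathbf T$ and a tolerance $\varepsilon\ge0$. Start from $x^0=0$ and $\mathcal S^0=\emptyset$. For $t=0,1,\dots$:
>
> 1. Choose $j^{t+1}\notin\mathcal S^t$ maximizing $|\mathbf T_j(x^t)|$.
> 2. If no index is left, or if $|\mathbf T_{j^{t+1}}(x^t)|\le\varepsilon$, return $x^t$.
> 3. Put $\mathcal S^{t+1}=\mathcal S^t\cup\{j^{t+1}\}$ and find $x^{t+1}\in\mathcal H_{\mathcal S^{t+1}}$ with $\mathbf T(x^{t+1})_{|\mathcal S^{t+1}}=0$.

The *number of iterations* is the number of times step 3 is carried out. Under our hypotheses this step has exactly one solution (Proposition 4), so executions differ only in how they break ties.

## 3. Complexity results

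### 3.1. Restricted diagonal deviation property

Throughout, $0<\alpha<1$ and $L\ge1$.

**Definition 1.** *Following Dupé (2015), $\mathbf T$ fulfills the RDDP on $\mathcal W\subseteq\mathcal I$ with constant $\alpha$ if, for all $x,y\in\mathcal H_{\mathcal W}$, there are numbers $d_i$ with $|d_i|\ge1$ such that*
$$|\mathbf T_i(x)-\mathbf T_i(y)-d_i(x_i-y_i)|\le\alpha\|x-y\|_\infty\qquad(i\in\mathcal I).$$
*We call $\mathbf T$ $(\alpha,L)$-regular on $\mathcal W$ if, in addition, $\|\mathbf T(x)-\mathbf T(y)\|\le L\|x-y\|$ on $\mathcal H_{\mathcal W}$. When $\mathcal W$ is not mentioned, it is $\mathcal I$.*

The numbers $d_i$ may depend on $(x,y)$ and may have either sign. We use the RDDP only through the following consequences.

**Lemma 2.** *Let $\mathbf T$ fulfill the RDDP on $\mathcal W$. Let $x,y\in\mathcal H_{\mathcal W}$ and $\delta=\|x-y\|_\infty$.*

*(a) For every $i$, $|x_i-y_i|\le|\mathbf T_i(x)-\mathbf T_i(y)|+\alpha\delta$.*

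*(b) If $x_i=y_i$, then $|\mathbf T_i(x)-\mathbf T_i(y)|\le\alpha\delta$.*

*(c) If $x-y\in\mathcal H_{\mathcal S}$, then $(1-\alpha)\delta\le\|(\mathbf T(x)-\mathbf T(y))_{|\mathcal S}\|_\infty$.*

*Proof.* Parts (a) and (b) follow from the definition and $|d_i|\ge1$. For (c), take the supremum of (a) over $i\in\mathcal S$. □

A damped step along a diagonally dominant map is a sup-norm contraction (see Bertsekas & Tsitsiklis, 1989, Chapter 3). The next lemma proves this under Definition 1.

**Lemma 3.** *Let $\mathbf T$ be $(\alpha,L)$-regular on $\mathcal W$, and put $\kappa=1-(1-\alpha)/L$. There are signs $\sigma_i$ such that the map*
$$\mathbf F(x)=x-\frac1L\sum_{i\in\mathcal W}\sigma_i\mathbf T_i(x)\varphi_i$$
*from $\mathcal H_{\mathcal W}$ to itself satisfies*
$$\|\mathbf F(x)-\mathbf F(y)\|_\infty\le\kappa\|x-y\|_\infty,\qquad\|\mathbf F(x)-\mathbf F(y)\|\le2\|x-y\|.$$

*Proof.* The second bound holds for any signs. Fix $i\in\mathcal W$. The set $\mathcal C_i=\{u\in\mathcal H_{\mathcal W}:u_i=\|u\|_\infty>0\}$ is convex. By Lemma 2(a), the continuous function $(y,u)\mapsto\mathbf T_i(y+u)-\mathbf T_i(y)$ has modulus at least $(1-\alpha)u_i>0$ on the connected set $\mathcal H_{\mathcal W}\times\mathcal C_i$. Let $\sigma_i$ be its constant sign.

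Take $x\ne y$ and put $\delta=\|x-y\|_\infty$. Let $x'$ be $x$ with its $i$-th coordinate raised to $y_i+\delta$. The Lipschitz bound gives $\mathbf F_i(x)\le\mathbf F_i(x')$. Since $x'-y\in\mathcal C_i$,
$$\mathbf F_i(x)-\mathbf F_i(y)\le\mathbf F_i(x')-\mathbf F_i(y)\le\delta-(1-\alpha)\delta/L=\kappa\delta .$$
Exchanging $x$ and $y$ ends the proof. □

**Proposition 4.** *If $\mathbf T$ is $(\alpha,L)$-regular on a finite set $\mathcal S$, exactly one $x\in\mathcal H_{\mathcal S}$ satisfies $\mathbf T(x)_{|\mathcal S}=0$.*

*Proof.* The solutions are the fixed points of the contraction $\mathbf F$ of Lemma 3 with $\mathcal W=\mathcal S$. □

The RDDP alone would not give existence. On $\mathbb R$, the map equal to $x+1$ for $x\ge0$ and to $x-1$ for $x<0$ fulfills it for every $\alpha$ and has no zero.

### 3.2. The main theorem

Let $m(\alpha)$ be the integer $m\ge0$ with
$$(\alpha/2)^{m+1}<1-\alpha\le(\alpha/2)^m .\tag{1}$$

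**Theorem 5.** *Let $m=m(\alpha)$. There are constants $C=C(\alpha,L)$ and $c=c(\alpha)>0$ with the following properties.*

*(C1) Let $\mathbf T$ be $(\alpha,L)$-regular with a zero $\hat x$, and let $\varepsilon\ge0$ be such that $K=K_\varepsilon(\hat x)<\infty$. Every execution of Algorithm 1 stops after at most $C\Lambda_m(K)$ iterations, and its output $x$ satisfies $\|x-\hat x\|_\infty\le\varepsilon/(1-\alpha)$. It is enough that $\mathbf T$ be $(\alpha,L)$-regular on each set $\mathcal O\cup\mathcal S$ with $|\mathcal S|\le C\Lambda_m(K)+1$.*

*(C2) For every $k\ge1$ there is an $(\alpha,2)$-regular operator on a finite-dimensional space whose only zero has $k$ non-zero coordinates, and for which Algorithm 1 with $\varepsilon=0$ needs at least $c\Lambda_m(k)$ iterations to reach that zero. No tie occurs if $1-\alpha<(\alpha/2)^m$. In case of equality, ties are broken in favour of the smallest index.*

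The ratio $\alpha/2$ arises as follows. A coordinate that jumps from $0$ to $a$ when it is selected stays within $a/2$ of its midpoint. By the RDDP, such jumps move the other coordinates by at most $\alpha a/2$ from what the midpoints alone would produce. The wrong indices thus come in generations, and the amplitude shrinks by $\alpha/2$ from one generation to the next. Each generation can be $\log^2k$ times larger than the previous one, and it competes for selection as long as its amplitude is at least $1-\alpha$. Sections 3.3 and 3.4 give the proofs.

### 3.3. Upper bound

We prove a more general statement, which also covers the perturbed algorithm of Section 4.1.

**Definition 6.** *Let $\gamma>0$ and $\nu,\varepsilon\ge0$. A $(\gamma,\nu)$-run of length $n$ above $\varepsilon$ consists of distinct indices $j^1,\dots,j^n$ and, for $0\le t<n$, vectors $x^t$ supported in $\mathcal S^t=\{j^1,\dots,j^t\}$ and numbers $\lambda_t>\varepsilon$, such that*
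$$\|\mathbf T(x^t)\|_\infty\le\lambda_t,\qquad\|\mathbf T(x^t)_{|\mathcal S^t}\|_\infty\le\nu\lambda_t,\qquad|\mathbf T_{j^{t+1}}(x^t)|\ge\gamma\lambda_t .$$

Assume $\alpha\nu<(1-\alpha)\gamma$, and define
$$a_0=\frac{1+\nu}{1-\alpha},\qquad a_{r+1}=\nu+\frac\alpha2a_r,\qquad m(\alpha,\gamma,\nu)=\min\Big\{r\ge0:\frac\alpha2a_r<\gamma\Big\}.\tag{2}$$
The sequence $(a_r)$ decreases to $2\nu/(2-\alpha)$, so the minimum exists. Note that $m(\alpha,1,0)=m(\alpha)$.

**Proposition 7.** *Let $\alpha\nu<(1-\alpha)\gamma$ and $m=m(\alpha,\gamma,\nu)$. Consider a $(\gamma,\nu)$-run of length $n$ above $\varepsilon$. If $\mathbf T(\hat x)=0$ and $\mathbf T$ is $(\alpha,L)$-regular on $\mathcal W=\mathcal O\cup\mathcal S^n$, then*
$$n\le C\Lambda_m(K_\varepsilon(\hat x)),$$
*where $C$ depends only on $\alpha,L,\gamma,\nu$.*

The proof needs some preparation and three lemmas. In this subsection, $C$ denotes any constant depending only on $\alpha,L,\gamma,\nu$.

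**Choice of constants.** Put $M=1/(1-\alpha)$ and $\omega=\nu/(1-\alpha)$. Since $\alpha\max\{a_m/2,\omega\}<\gamma$, we can fix $\eta>0$ so small that the numbers $b_r=\max\{a_r/2,\omega\}+\eta$ satisfy
$$\alpha b_m+\eta<\gamma/(1+\eta).\tag{3}$$
The identity $\nu+\alpha\max\{a_r/2,\omega\}=\max\{a_{r+1},\omega\}$ gives
$$\nu+\alpha b_r+\eta\le2b_{r+1}.\tag{4}$$
Fix an integer $p\ge1$ with $\kappa^pM\le\eta$.

**Reduction to one scale.** For $\lambda$ an integer power of $1+\eta$, let
$$\mathcal T_\lambda=\{t:\lambda/(1+\eta)<\lambda_t\le\lambda\}.$$
This set need not be an interval. Fix a non-empty $\mathcal T=\mathcal T_\lambda$, and put
$$t_0=\min\mathcal T,\qquad\mathcal A=\mathcal S^{t_0},\qquad\mu=\mu_\lambda=\|\hat x_{|\mathcal I\setminus\mathcal A}\|^2/\lambda^2 .$$
Replacing $\mathbf T$ by $x\mapsto\mathbf T(\lambda x)/\lambda$ preserves regularity and divides the iterates and $\hat x$ by $\lambda$. So we may take $\lambda=1$ while studying $\mathcal T$.

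Let $t\in\mathcal T$. Lemma 2(c) gives $\|x^t-\hat x\|_\infty\le M$. Applied to $x^t$ and $x^{t_0}$ with $\mathcal S=\mathcal S^t$, it also gives $\|x^t-x^{t_0}\|_\infty\le a_0$. As $x^{t_0}$ vanishes outside $\mathcal A$,
$$|\hat x_i|\le M\quad\text{and}\quad|x^t_i|\le a_0\qquad(i\notin\mathcal A,\ t\in\mathcal T).\tag{5}$$

Call a finite set $\mathcal E\subseteq\mathcal W\setminus\mathcal A$ *$b$-exceptional* if $|x_i^t|\le2b$ for all $t\in\mathcal T$ and all $i\notin\mathcal A\cup\mathcal E$. By (5), the empty set is $b_0$-exceptional.

The first lemma is the Rademacher–Menshov inequality, with its usual proof.

**Lemma 8.** *If $y^0,\dots,y^u\in\mathcal H$ satisfy $\|y^{s'}-y^s\|^2\le R^2(s'-s)$ for $s<s'$, then*
$$\sum_i\max_s|y^s_i-y^0_i|^2\le9R^2\Lambda_1(u).$$

*Proof.* We may assume $u\ge1$. Each interval $[0,s]$ is a concatenation of dyadic intervals $[l2^h,(l+1)2^h]\subseteq[0,u]$, with at most one for each $0\le h\le\log_2u$. By the Cauchy–Schwarz inequality,
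$$\max_s|y_i^s-y_i^0|^2\le(1+\log_2u)\sum_{h,l}\big|y_i^{(l+1)2^h}-y_i^{l2^h}\big|^2,$$
where the sum is over all dyadic intervals in $[0,u]$. After summation over $i$, each $h$ contributes at most $R^2u$ to this sum. Finally, $1+\log_2u\le3\ln(e+u)$. □

The second lemma produces the factor $1/2$. Outside $\mathcal A\cup\mathcal E$, the coordinates of the iterates range over $[-2b,2b]$. We nevertheless approximate the iterates within $b$, by centres that move only when an index of $\mathcal E$ is selected.

**Lemma 9.** *Let $b\ge\omega+\eta$ and let $\mathcal E$ be $b$-exceptional. There are vectors $z(\mathcal V)\in\mathcal H_{\mathcal W}$, indexed by $\mathcal V\subseteq\mathcal E$, such that*

*(i) $\|x^t-z(\mathcal S^t\cap\mathcal E)\|_\infty\le b$ for all $t\in\mathcal T$;*

*(ii) $\|z(\mathcal V)-\hat x\|\le2^p\sqrt\mu$;*

*(iii) $\|z(\mathcal V')-z(\mathcal V)\|\le2^ppM\sqrt{|\mathcal V'\setminus\mathcal V|}$ whenever $\mathcal V\subseteq\mathcal V'$.*

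*Proof.* Define $\Pi_{\mathcal V}:\mathcal H_{\mathcal W}\to\mathcal H_{\mathcal W}$ by
$$(\Pi_{\mathcal V}y)_i=\begin{cases}y_i&i\in\mathcal A\cup\mathcal V,\\0&i\in\mathcal E\setminus\mathcal V,\\\max\{-b,\min\{y_i,b\}\}&\text{otherwise.}\end{cases}$$
This map is $1$-Lipschitz for both norms. With $\mathbf F$ from Lemma 3, put
$$z^0=\hat x,\qquad z^{l+1}=\Pi_{\mathcal V}\mathbf F(z^l),\qquad z(\mathcal V)=z^p .$$

(i) Take $\mathcal V=\mathcal S^t\cap\mathcal E$, $x=x^t$ and $\delta_l=\|z^l-x\|_\infty$. If $i\notin\mathcal S^t$, then $x_i=0$ and $i\notin\mathcal A\cup\mathcal V$, so $|z_i^{l+1}-x_i|\le b$.

If $i\in\mathcal S^t$, then $|\mathbf F_i(x)-x_i|\le\nu/L=(1-\kappa)\omega$. Hence
$$|\mathbf F_i(z^l)-x_i|\le\kappa\delta_l+(1-\kappa)\omega .$$
For such an $i$, the map $\Pi_{\mathcal V}$ either keeps the coordinate or clips it to $[-b,b]$, and in the second case $|x_i|\le2b$. Suppose $\mathbf F_i(z^l)>b$ is clipped to $b$. If $x_i\le b$, the distance to $x_i$ decreases. If $x_i>b$, the new distance is at most $b$. Clipping to $-b$ is symmetric. Therefore
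$$\delta_{l+1}\le\max\{b,\ \kappa\delta_l+(1-\kappa)\omega\}.$$
Since $\delta_0\le M$ and $\omega\le b$, induction gives $\delta_l\le\max\{b,\omega+\kappa^lM\}$. By the choice of $p$, $\delta_p\le b$.

(ii) The vector $\Pi_{\mathcal V}\hat x-\hat x$ vanishes on $\mathcal A$, and elsewhere its $i$-th coordinate has modulus at most $|\hat x_i|$. Its norm is thus at most $\sqrt\mu$, and by (5) its sup-norm is at most $M$. As $\mathbf F(\hat x)=\hat x$,
$$\|z^{l+1}-\hat x\|\le2\|z^l-\hat x\|+\sqrt\mu,\qquad\|z^{l+1}-\hat x\|_\infty\le\|z^l-\hat x\|_\infty+M .$$
The first recurrence proves (ii).

(iii) The second recurrence and (5) give $|\mathbf F_i(z^l)|\le pM$ for $i\notin\mathcal A$ and $l<p$. Let $(\tilde z^l)$ be the sequence built from $\mathcal V'$. The maps $\Pi_{\mathcal V}$ and $\Pi_{\mathcal V'}$ differ only in the coordinates of $\mathcal V'\setminus\mathcal V$, so
$$\|\tilde z^{l+1}-z^{l+1}\|\le2\|\tilde z^l-z^l\|+pM\sqrt{|\mathcal V'\setminus\mathcal V|}.$$
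Since $\tilde z^0=z^0$, this proves (iii). □

The last lemma passes from one generation to the next.

**Lemma 10.** *Under the assumptions of Lemma 9, there is a set $\mathcal E'\subseteq\mathcal W\setminus\mathcal A$ with*
$$|\mathcal E'|\le C\big(\mu+\Lambda_1(|\mathcal E|)\big)$$
*such that, for all $t\in\mathcal T$ and $i\in\mathcal W\setminus(\mathcal A\cup\mathcal E')$,*

*(a) $|x_i^t|\le\nu+\alpha b+\eta$;*

*(b) $|\mathbf T_i(x^t)|\le\alpha b+\eta$ if $i\notin\mathcal S^t$.*

*Proof.* As $t$ goes from $0$ to $n$, the distinct sets $\mathcal S^t\cap\mathcal E$ form a chain $\emptyset=\mathcal V_0\subset\dots\subset\mathcal V_u$ with $|\mathcal V_s|=s$ and $u\le|\mathcal E|$. Put
$$g_i=\max_s\big(|\mathbf T_i(z(\mathcal V_s))|+L|z_i(\mathcal V_s)|\big),\qquad\mathcal E'=\{i\in\mathcal W\setminus\mathcal A:g_i>\eta\}.$$
By Lemma 9(ii), both $\|\mathbf T(z(\emptyset))\|$ and $\|z(\emptyset)_{|\mathcal I\setminus\mathcal A}\|$ are at most $C\sqrt\mu$. By Lemma 9(iii), Lemma 8 applies with $R\le C$ to the two sequences $z(\mathcal V_s)$ and $\mathbf T(z(\mathcal V_s))$. Hence
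$$\eta^2|\mathcal E'|\le\sum_{i\notin\mathcal A}g_i^2\le C\big(\mu+\Lambda_1(|\mathcal E|)\big).$$

Now take $t$ and $i$ as in the statement, and let $z=z(\mathcal S^t\cap\mathcal E)$. Then $\|x^t-z\|_\infty\le b$ and $g_i\le\eta$.

*Case 1: $i\in\mathcal S^t$.* Lemma 2(a) gives
$$|x_i^t|\le|z_i|+|\mathbf T_i(z)|+|\mathbf T_i(x^t)|+\alpha b\le\eta+\nu+\alpha b .$$

*Case 2: $i\notin\mathcal S^t$.* Then $x_i^t=0$, so (a) holds. Let $z'=z-z_i\varphi_i$. We have $z_i'=x_i^t$ and $\|x^t-z'\|_\infty\le b$. Lemma 2(b) gives
$$|\mathbf T_i(x^t)|\le|\mathbf T_i(z')|+\alpha b\le|\mathbf T_i(z)|+L|z_i|+\alpha b\le\eta+\alpha b .\qquad\square$$

*Proof of Proposition 7.* We may assume $K_\varepsilon(\hat x)<\infty$. Start from $\mathcal E_0=\emptyset$. For $r=0,\dots,m$, apply Lemma 10 to $\mathcal E_r$ and $b_r$, and call the resulting set $\mathcal E_{r+1}$. This set is $b_{r+1}$-exceptional by Lemma 10(a) and (4), so the construction can continue.

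The first application costs no logarithm: $|\mathcal E_1|\le C\mu$. Since $\Lambda_1(C\Lambda_r(\mu))\le C'\Lambda_{r+1}(\mu)$, induction gives $|\mathcal E_{m+1}|\le C\Lambda_m(\mu)$.

For $t\in\mathcal T$, the index $j^{t+1}$ lies in $\mathcal W\setminus\mathcal S^t$ and satisfies $|\mathbf T_{j^{t+1}}(x^t)|>\gamma/(1+\eta)$. By (3) and Lemma 10(b), it belongs to $\mathcal E_{m+1}$. These indices are distinct, so
$$|\mathcal T_\lambda|\le C\Lambda_m(\mu_\lambda).$$

We now return to the original units and sum over the non-empty scales. Each of them has $\lambda>\varepsilon$. By (5), an index $i$ contributes to $\mu_\lambda$ only if $|\hat x_i|\le M\lambda$. Summing a geometric series,
$$\sum_\lambda\mu_\lambda\le\sum_{i\in\mathcal O}\hat x_i^2\sum_{\lambda\ge\max\{\varepsilon,|\hat x_i|/M\}}\lambda^{-2}\le CK_\varepsilon(\hat x).$$
The function $\Lambda_m$ is increasing and superadditive, so $n=\sum_\lambda|\mathcal T_\lambda|\le C\Lambda_m(K_\varepsilon(\hat x))$. □

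*Proof of Theorem 5 (C1).* The first $n$ iterations of Algorithm 1 form a $(1,0)$-run above $\varepsilon$, with $\lambda_t=\|\mathbf T(x^t)\|_\infty$. Proposition 7 excludes $n=\lfloor C\Lambda_m(K)\rfloor+1$, and it uses regularity only on $\mathcal O\cup\mathcal S^n$. Up to that point, step 3 is well defined by Proposition 4. The output satisfies $\|\mathbf T(x)\|_\infty\le\varepsilon$, and Lemma 2(c) gives the error bound. □

### 3.4. Lower bound

We need a linear map that detects a jump with half of its height and has a small Hilbert norm. For an integer $q\ge1$, let $h=\sum_{l=1}^q\frac1{2l-1}\ge\frac12\ln(2q+1)$. Define $\Gamma:\mathbb R^{3q}\to\mathbb R^q$ by
$$(\Gamma u)_s=\frac1{2h}\sum_{l=1}^q\frac{u_{s+1-l}-u_{s+l}}{2l-1},\qquad q<s\le2q .$$

**Lemma 11.** *(a) If the entries of $u$ lie in an interval of length $v$, then $\|\Gamma u\|_\infty\le v/2$.*

*(b) If $u_i=v$ for $i\le s$ and $u_i=0$ for $i>s$, then $(\Gamma u)_s=v/2$.*

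*(c) $\|\Gamma u\|\le(2/h)\|u\|$.*

*Proof.* Parts (a) and (b) follow from the definition of $h$. For (c), $\Gamma$ is a submatrix of a convolution on $\ell_2(\mathbb Z)$ whose symbol at frequency $2\xi$ has modulus
$$\frac1h\Big|\sum_{l=1}^q\frac{\sin((2l-1)\xi)}{2l-1}\Big| .$$
Let $y=|\sin\xi|$. If $y=0$, the sum vanishes. Otherwise each term has modulus at most $y$, so the terms with $l\le1/y$ contribute at most $1$. Moreover,
$$\Big|\sum_{l=l_0}^{l_1}\sin((2l-1)\xi)\Big|=\frac{|\sin^2(l_1\xi)-\sin^2((l_0-1)\xi)|}{y}\le\frac1y .$$
By Abel summation, the terms with $l>1/y$ also contribute at most $1$. □

**The index set.** Let $m\ge1$, $q=\lfloor k^{1/m}/3\rfloor$ and $w=\lfloor h^2/4\rfloor$. Assume that $k$ is large enough, in terms of $m$, for $q\geq1$ and $w\ge1$. We arrange disjoint *blocks* of coordinates in a tree of depth $m$.

- A block of depth $r$ has $n_r=(3q)^{m-r}w^r$ coordinates.
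- A block $B$ of depth $r<m$ is cut into $3q$ numbered *cells* of equal size. It has $q$ children $B[s]$, for $q<s\le2q$.

The root has $(3q)^m\le k$ coordinates. We add $k-(3q)^m$ *free* coordinates, and let $\mathcal O$ consist of the root and the free coordinates. Counting only the leaves, the total number $N$ of coordinates satisfies
$$N\ge q^mw^m\ge c\Lambda_m(k),\tag{6}$$
with $c>0$ depending only on $m$.

If $m=0$, or if $k$ is not large enough, we take $k$ free coordinates and no tree. After decreasing $c$, we still have $N\ge c\Lambda_m(k)$.

**The order.** To list a leaf, list its coordinates. To list any other block $B$, list its cells in order, and insert the list of $B[s]$ just after cell $s$ for each $q<s\le2q$. List the root in this way, then the free coordinates, and number the coordinates $1,\dots,N$ accordingly. Then $N\in\mathcal O$, and the order has the following property.

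> **(P)** If $j$ lies in $B[s]$ or in one of its descendants, the coordinates of $B$ that precede $j$ are exactly those of cells $1,\dots,s$.

**The coupling.** Let $u^B(x)\in\mathbb R^{3q}$ be the vector of the means of $x$ over the cells of $B$. Define a linear map $\mathbf G$ by
$$(\mathbf Gx)_j=(\Gamma u^B(x))_s\quad(j\in B[s]),\qquad(\mathbf Gx)_j=0\quad(j\in\mathcal O).$$
Lemma 11(a) gives $\|\mathbf Gx\|_\infty\le\|x\|_\infty$ and $\mathbf G\mathbf 1_{\mathcal O}=0$, where $\mathbf 1_{\mathcal O}$ is the indicator vector of $\mathcal O$. By Lemma 11(c), the children of a block $B$ of depth $r$ contribute to $\|\mathbf Gx\|^2$ the amount
$$n_{r+1}\|\Gamma u^B(x)\|^2\le n_{r+1}\frac4{h^2}\frac{3q}{n_r}\|x_{|B}\|^2=\frac{4w}{h^2}\|x_{|B}\|^2\le\|x_{|B}\|^2 .$$
Hence $\|\mathbf Gx\|\le\|x\|$.

*Proof of Theorem 5 (C2).* Choose $\theta_1\ge\dots\ge\theta_N$ in $[1-\alpha,(\alpha/2)^m]$, strictly decreasing if this interval is not a point. Define
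$$\mathbf T_j(x)=\begin{cases}\theta_j(x_j-1)&j\in\mathcal O,\\x_j-\min\{\alpha(\mathbf Gx)_j^+,\ \theta_j+\alpha x_j^+\}&j\notin\mathcal O.\end{cases}\tag{7}$$

*Regularity.* Here we use only $\theta_j\in[1-\alpha,1]$. Each function $x\mapsto x_j-\mathbf T_j(x)$ is $\alpha$-Lipschitz for the sup-norm, so the RDDP holds with $d_j=1$. As a function of the pair $(x_j,(\mathbf Gx)_j)$, the coordinate $\mathbf T_j$ is $1$-Lipschitz in each argument and strictly increasing in the first. Therefore
$$\|\mathbf T(x)-\mathbf T(y)\|\le\|x-y\|+\|\mathbf G(x-y)\|\le2\|x-y\| .$$
The vector $\hat x=\mathbf 1_{\mathcal O}$ is a zero, and it is the only one by Lemma 2(c).

*The execution.* We show by induction that $\mathcal S^t=\{1,\dots,t\}$. Assume this for some $t<N$, and let $x=x^t$. For $j>t$ we have $x_j=0$, hence $|\mathbf T_j(x)|\le\theta_j$. It is therefore enough to show that $|\mathbf T_{t+1}(x)|=\theta_{t+1}$.

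This is clear if $t+1\in\mathcal O$. Otherwise, let $B_0,\dots,B_r$ be the path from the root to the block containing $t+1$. We claim that the selected coordinates of $B_l$ all equal $(\alpha/2)^l$.

The claim holds for $l=0$ by (7). Suppose that it holds for some $l<r$. By (P) and Lemma 11(b),
$$\alpha(\mathbf Gx)_j=v:=(\alpha/2)^{l+1}\qquad\text{for all }j\in B_{l+1}.\tag{8}$$
Since $\theta_j+\alpha v\ge1-\alpha+\alpha v\ge v$, the value $x_j=v$ solves $\mathbf T_j(x)=0$. It is the only solution, by strict monotonicity in $x_j$. This proves the claim.

Taking $l=r-1$ in (8), we get
$$|\mathbf T_{t+1}(x)|=\min\{(\alpha/2)^r,\theta_{t+1}\}=\theta_{t+1}.$$
The algorithm thus selects $1,2,\dots,N$ in this order, without ties if the $\theta_j$ are distinct. As $N\in\mathcal O$, no iterate before $x^N$ equals $\hat x$. The bound (6) concludes the proof. □

## 4. Extensions

### 4.1. Noisy operator, weak selection and inexact steps

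Dupé (2015) also considers three kinds of error, which we treat together. The algorithm sees only $\mathbf U=\mathbf T+e$, where $e:\mathcal H\to\mathcal H$ is any map with $\|e(x)\|_\infty\le\rho$. Fix $0<\beta\le1$, $\varepsilon>0$ and $0\le\tau\le\varepsilon$.

> **Algorithm 2.** Start from $x^0=0$ and $\mathcal S^0=\emptyset$. For $t=0,1,\dots$:
>
> 1. Choose $j^{t+1}\notin\mathcal S^t$ with $|\mathbf U_{j^{t+1}}(x^t)|\ge\beta\sup_{i\notin\mathcal S^t}|\mathbf U_i(x^t)|$.
> 2. If no index is left, or if $|\mathbf U_{j^{t+1}}(x^t)|\le\varepsilon$, return $x^t$.
> 3. Put $\mathcal S^{t+1}=\mathcal S^t\cup\{j^{t+1}\}$ and find $x^{t+1}\in\mathcal H_{\mathcal S^{t+1}}$ with $\|\mathbf U(x^{t+1})_{|\mathcal S^{t+1}}\|_\infty\le\tau$.

For regular $\mathbf T$, step 3 is feasible whenever $\tau\ge\rho$, by Proposition 4. For $\tau<\rho$ its feasibility depends on $e$, and we count the iterations that are completed. Put
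$$\varepsilon^*=\frac{\rho+\alpha\tau}{1-\alpha},\qquad\gamma=\frac{\varepsilon-\rho}{\varepsilon/\beta+\rho},\qquad\nu=\frac{\rho+\tau}{\varepsilon/\beta+\rho}.\tag{9}$$
The condition $\alpha\nu<(1-\alpha)\gamma$ is equivalent to $\varepsilon>\varepsilon^*$. When it holds, let $a_r$ and $m=m(\alpha,\gamma,\nu)$ be given by (2).

**Theorem 12.** *(C1) Let $\varepsilon>\varepsilon^*$, and let $\mathbf T$ be $(\alpha,L)$-regular with a zero $\hat x$. No execution of Algorithm 2 completes more than $C\Lambda_m(K_\varepsilon(\hat x))$ iterations, where $C=C(\alpha,L,\gamma,\nu)$. Any output $x$ satisfies*
$$\|x-\hat x\|_\infty\le\frac{\varepsilon/\beta+\rho}{1-\alpha}.$$

*(C2) Let $\varepsilon>\varepsilon^*$, and assume that $m=0$ or $\alpha a_{m-1}/2>\gamma$. For every $k\geq1$ there are an $(\alpha,2)$-regular operator with a zero $\hat x$ satisfying $K_0(\hat x)=K_\varepsilon(\hat x)=k$, a perturbation $e$, and an execution with at least $c\Lambda_m(k)$ iterations. Here $c>0$ depends only on $m$.*

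*(C3) Let $\varepsilon<\varepsilon^*$. There are an $(\alpha,2)$-regular operator on $\ell_2$ with a $1$-sparse zero, a perturbation $e$, and an execution that never stops.*

*Proof.* (C1) Let $R_t=|\mathbf U_{j^{t+1}}(x^t)|>\varepsilon$ and $\lambda_t=R_t/\beta+\rho$. Outside $\mathcal S^t$ we have $|\mathbf T_i(x^t)|\le\lambda_t$. On $\mathcal S^t$ we have $|\mathbf T_i(x^t)|\le\rho+\tau\le\nu\lambda_t\le\lambda_t$. The ratio $(R-\rho)/(R/\beta+\rho)$ is non-decreasing in $R$, so
$$|\mathbf T_{j^{t+1}}(x^t)|\ge R_t-\rho\ge\gamma\lambda_t .$$
The iterations thus form a $(\gamma,\nu)$-run above $\varepsilon$, and Proposition 7 applies. An output satisfies $\|\mathbf T(x)\|_\infty\le\varepsilon/\beta+\rho$, and Lemma 2(c) gives the error bound.

(C2) Take $\varepsilon'>\varepsilon$. Let $\gamma',\nu',a_r'$ be given by (9) and (2) with $\varepsilon'$ in place of $\varepsilon$. If $m\ge1$, choose $\varepsilon'$ so close to $\varepsilon$ that $\alpha a'_{m-1}/2\ge\gamma'$. Put $\lambda=\varepsilon'/\beta+\rho$. On the index set of Section 3.4, define
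$$\mathbf T_j(x)=\begin{cases}(1-\alpha)x_j-\lambda&j\in\mathcal O,\\x_j-\min\{\alpha(\mathbf Gx)_j^+,\ \lambda+\alpha x_j^+\}&j\notin\mathcal O.\end{cases}$$
This is a rescaling of (7) with all $\theta_j=1-\alpha$, so it is $(\alpha,2)$-regular. Its zero is $\frac\lambda{1-\alpha}\mathbf 1_{\mathcal O}$, whose non-zero coordinates exceed $\varepsilon$.

Let $x^t$ be the vector supported in $\{1,\dots,t\}$ with $\mathbf T_j(x^t)=\rho+\tau=\nu'\lambda$ for all $j\le t$. It exists by Proposition 4, applied to $\mathbf T$ minus a constant vector. For $j>t$ we have $-\lambda\le\mathbf T_j(x^t)\le0$.

If $t+1\in\mathcal O$, then $\mathbf T_{t+1}(x^t)=-\lambda$. Otherwise, consider the path $B_0,\dots,B_r$ to the block containing $t+1$. We claim that the selected coordinates of $B_l$ equal $\lambda a_l'$. This holds for $l=0$. If it holds for $l<r$, then (P) and Lemma 11(b) give $\alpha(\mathbf Gx^t)_j=\lambda\alpha a_l'/2$ on $B_{l+1}$. Since $a_{l+1}'\le a_0'$,
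$$\alpha a_l'/2=a_{l+1}'-\nu'\le1+\alpha a_{l+1}',$$
so $x_j=\lambda a_{l+1}'$ is the solution of $\mathbf T_j=\nu'\lambda$. This proves the claim, and it follows that $-\mathbf T_{t+1}(x^t)=\lambda\min\{1,\alpha a_{r-1}'/2\}$. In both cases,
$$-\mathbf T_{t+1}(x^t)\ge\gamma'\lambda=\varepsilon'-\rho>0 .$$

The vectors $x^t$ are distinct, because $\mathbf T_{t+1}(x^{t'})\ge0$ for $t'>t$. We may therefore set
$$e_j(x^t)=\begin{cases}-\rho&j\le t+1,\\\min\{\rho,|\mathbf T_j(x^t)|\}&j>t+1,\end{cases}$$
and $e=0$ at all other points. Then $\mathbf U_j(x^t)=\tau$ for $j\le t$, $|\mathbf U_{t+1}(x^t)|\ge\varepsilon'$, and $|\mathbf U_j(x^t)|\le\varepsilon'/\beta$ for $j>t+1$. So $x^0,\dots,x^N$ is an execution, and (6) applies.

(C3) Let $v=(\rho+\tau)/(1-\alpha)$, which is positive since $\varepsilon^*>0$, and let $y=2\varepsilon/(1-\alpha)$. Define
$$\mathbf T_1(x)=(1-\alpha)(x_1-y),\qquad\mathbf T_2(x)=x_2-\alpha(x_1-y)^+,\qquad\mathbf T_j(x)=x_j-\alpha x_{j-1}\quad(j\ge3).$$
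This operator is $(\alpha,2)$-regular and vanishes at $y\varphi_1$. For $t\ge1$, set
$$x^t=y\varphi_1+v\sum_{j\le t}\varphi_j,\qquad e(x^t)=-\rho\sum_{j\le t+1}\varphi_j,$$
and let $e=0$ elsewhere. Then $\mathbf U(0)=-2\varepsilon\varphi_1$. For $t\ge1$, the vector $\mathbf U(x^t)$ equals $\tau$ on $\{1,\dots,t\}$, equals $-\alpha v-\rho=-\varepsilon^*$ at $t+1$, and vanishes beyond. This execution never stops. □

Two special cases can be compared with the conditions of Dupé (2015) for selecting no wrong index.

- With weak selection only ($\rho=\tau=0$), we have $m=0$ exactly when $\alpha<2\beta/(1+2\beta)$. His condition is $\alpha<\beta/(1+\beta)$.
- With noise only ($\beta=1$, $\tau=0$), we have $m=0$ exactly when $\alpha<2/3$ and $\varepsilon>\rho/(1-3\alpha/2)$. His condition is $\alpha<1/2$ and $\varepsilon>\rho/(1-2\alpha)$. A near-linear bound holds for every $\alpha<1$ as soon as $\varepsilon>\rho/(1-\alpha)$.

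### 4.2. Affine operators

The operator (7) is piecewise affine. Arbitrarily high powers of the logarithm also occur for linear systems.

**Theorem 13.** *Let $m'$ be the largest integer with $(2^{m'+1}-1)(1-\alpha)\le1$. For every $k\geq1$ there is an affine $(\alpha,2)$-regular operator with a $k$-sparse zero on which Algorithm 1 with $\varepsilon=0$ makes at least $c(\alpha)\Lambda_{m'}(k)$ iterations. No tie occurs if the inequality is strict. Otherwise ties are broken in favour of the smallest index. Moreover $m'\ge m(\alpha)-1$, and $m'=m(\alpha)$ for $\alpha<2\sqrt2-2$.*

*Proof.* Use the index set of Section 3.4 with depth $m'$. Let $D_r=2^{r+1}-1$, so that $D_r-1=2D_{r-1}$. Choose non-increasing numbers $\theta_j\in[1-\alpha,1/D_{m'}]$, distinct if possible. Keep $\mathbf T_j(x)=\theta_j(x_j-1)$ on $\mathcal O$. For $j$ at depth $r\ge1$, put
$$\mathbf T_j(x)=\theta_j\big(D_rx_j-2D_{r-1}(\mathbf Gx)_j\big).$$
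The sup-norm Lipschitz constant of $x_j-\mathbf T_j(x)$ is at most
$$(1-\theta_jD_r)+\theta_j(D_r-1)=1-\theta_j\le\alpha .$$
The coefficients $\theta_jD_r$ and $2\theta_jD_{r-1}$ are at most $1$. Hence $\mathbf T$ is $(\alpha,2)$-regular, and it vanishes at $\mathbf 1_{\mathcal O}$.

Suppose $\mathcal S^t=\{1,\dots,t\}$. We claim that, in every block of depth $r$, the selected coordinates of $x^t$ share one value of modulus at most $1/D_r$. This holds for the root. If it holds for a block, all coordinates of that block lie in an interval of length $1/D_r$. By Lemma 11(a), $|(\mathbf Gx^t)_j|\le1/(2D_r)$ on its children. The selected coordinates of a child equal $2D_r(\mathbf Gx^t)_j/D_{r+1}$, which proves the claim. It follows that $|\mathbf T_j(x^t)|\le\theta_j$ for all $j>t$.

Along the path to the block containing $t+1$, property (P) and Lemma 11(b) turn these bounds into equalities. Thus $|\mathbf T_{t+1}(x^t)|=\theta_{t+1}$, which also holds if $t+1$ is free. The algorithm selects $1,\dots,N$ in order, and (6) applies.

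Finally, (1) gives $1-\alpha\le2^{-m(\alpha)}$, so $m'\ge m(\alpha)-1$. Both exponents are $0$ for $\alpha<2/3$, and both are $1$ for $2/3\le\alpha<2\sqrt2-2$. □

## 5. Discussion

### 5.1. The hypotheses

Theorem 5 assumes more than the result of Dupé (2015): a Lipschitz bound, and the RDDP beyond $\mathcal O$. For $1/2<\alpha<1$, neither assumption can be dropped.

First consider, on $\mathbb R^{n+1}$,
$$\mathbf T_0(x)=(1-\alpha)(x_0-1),\qquad\mathbf T_j(x)=x_j+\alpha(x_0-1)\quad(1\le j\le n).$$
The RDDP holds everywhere and the zero is $\varphi_0$. While $x_0=0$, each unselected $j\ge1$ has $|\mathbf T_j(x)|=\alpha>1-\alpha$. Algorithm 1 therefore makes $n+1$ iterations, and no bound can depend on $\alpha$ and $k$ alone. The case $n=1$ also shows that $1/2$ is the right threshold for never selecting a wrong index.

Next, on $\ell_2$, keep $\mathbf T_0$ and $\mathbf T_1$, and put $\mathbf T_j(x)=x_j-x_{j-1}$ for $j\ge2$. This operator is $2$-Lipschitz and fulfills the RDDP on $\mathcal O=\{0\}$ with constant $\alpha$. Its iterates are $x^t=\alpha(\varphi_1+\dots+\varphi_t)$, so the index $0$ is never selected. The same operator satisfies the inequality of Definition 1 on the whole space with constant $1$. The condition $\alpha<1$ in Theorem 5 therefore cannot be relaxed either.

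### 5.2. Links with (Zhang, 2011)

Let $\mathcal H$ be finite-dimensional, and let $\mathbf T=\nabla f$ be $(\alpha,L)$-regular with $f$ convex. All signs in Lemma 3 are then positive. The Jacobian of $\mathbf F$ is symmetric almost everywhere and has sup-operator norm at most $\kappa$, so its spectral norm is at most $\kappa$. Hence $f$ is $(1-\alpha)$-strongly convex and $L$-smooth. Theorem 2.1 of Zhang (2011) then gives exact recovery of a $k$-sparse minimizer within
$$\Big\lceil\frac{4Lk}{1-\alpha}\ln\frac{20L}{1-\alpha}\Big\rceil$$
iterations, for every $\alpha<1$. By Theorems 5 and 13, a bound linear in $k$ extends to all regular operators exactly when $\alpha<2/3$. From $2/3$ on, it already fails for affine ones.

### 5.3. Links with Galerkin methods

The iterates of Algorithm 1 are Galerkin solutions on nested subspaces. For uniformly inf-sup stable linear problems, Feischl (2022) bounds the sum of $n$ squared increments by $Cn^{1-\delta}$ times the initial squared error, for some $\delta>0$. Gantumur (2026) gives an explicit exponent and shows that a power loss can occur. Feischl & Niederkofler (2026) extend the bound to strongly monotone non-linear problems.

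Regular operators have no such stability in the Hilbert norm. On a finite $d$-ary tree with $d\alpha^2>1$, take $\mathbf T_j(x)=x_j-\alpha x_{\mathrm{parent}(j)}$, with no second term at the root. This operator is $(\alpha,1+\alpha\sqrt d)$-regular, while the Hilbert norm of its inverse grows exponentially with the depth. For this reason, Lemma 9 controls auxiliary centres in the Hilbert norm and compares them with the iterates only in the sup-norm.

## 6. Conclusion

For Lipschitz operators that fulfill the RDDP beyond the true support, OMP finds a sparse zero in a near-linear number of iterations for every $\alpha<1$. For $L\ge2$, the worst-case order is $k\log^{2m(\alpha)}k$, and the exponent jumps at the solutions of $(\alpha/2)^m=1-\alpha$. Two questions remain open. For affine operators with $\alpha\ge2\sqrt2-2$, our bounds can differ by a factor $\log^2k$. Our constant $C(\alpha,L)$ is also large, since it contains the factor $4^p$, and its optimal dependence on $L$ and $1-\alpha$ is not determined here.
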